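# On second order steps from the Lanczos algorithm without reorthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large scale second order methods choose a step $y$ for the tridiagonal Lanczos matrix $T$ of the Hessian $A$ and map it back as $Qy$. In finite precision $Q$ loses orthogonality, and $Qy$ may have the wrong length and curvature of the wrong sign. We replace $Qy$ by a nonlinear backward sweep which costs one additional inner product per Lanczos vector and uses no reorthogonalization. Let $\|A\|\le1$, and let $k$ Lanczos steps be made with local errors $\epsilon$, where $k\epsilon\le1/100$. For every $y$ the sweep returns a vector of length $\|y\|$ whose slope and curvature are at least as favourable as $T$ predicts, up to terms of order $k\epsilon$. This order is optimal in the error model. Up to such terms, the resulting trust region, cubic and negative curvature steps are as good as exact Krylov steps for a larger matrix whose eigenvalues lie within $30k\epsilon$ of those of $A$. If the product routine is deterministic, a reversible fixed point recurrence computes such a step with $2k-1$ products and four vectors of storage.

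**Key words**

Large scale minimization, negative curvature directions, trust region subproblem, Lanczos algorithm, loss of orthogonality, backward stability

## 1 Introduction

Our subject is the model problem

$$\text{minimize}\quad m(x)=g^Tx+\tfrac12x^TAx+\psi(\|x\|),\qquad x\in\mathbb R^n. \tag{MP}$$

The matrix $A$ is symmetric, possibly indefinite, available through products, and scaled so that $\|A\|\le1$. The function $\psi:[0,\infty)\to\mathbb R\cup\{\infty\}$ is arbitrary. This covers trust region steps [GLRT99], cubic regularization [CGT11] and the search for a unit direction of negative curvature. In a bound constrained method $A$ is the reduced Hessian on a face.

The Lanczos algorithm supplies vectors $Q=(q_1,\dots,q_k)$ and a tridiagonal matrix $T$. Its use for (MP) rests on the identities

$$\|Qy\|=\|y\|,\qquad q_1^TQy=y_1,\qquad (Qy)^TA(Qy)=y^TTy. \tag{1}$$

All three can fail in finite precision. Felkel [Fel98, lemma 2.3 and section 4.1] points out that this invalidates the lemma on which his directions of descent depend. He regards reorthogonalization as unavoidable and uses the method of [Sim84]. This requires all of $Q$ and, in the worst case, order $nk^2$ operations. The trust region code [LKP18] instead compares the predicted and true model values afterwards and applies a heuristic when they disagree.

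In section 2 we show that what a minimization method needs from (1) can be had without orthogonality. For every $y$ a single sweep produces a vector $x$ with

$$\|x\|=\|y\|,\qquad q_1^Tx\ge|y_1|-2k\epsilon\|y\|,\qquad x^TAx\le y^TTy+34k\epsilon\|y\|^2, \tag{2}$$

provided the local error $\epsilon$ satisfies $k\epsilon\le1/100$. No gap or convergence assumption is made, and $Q$ may be rank deficient. This is the main result.

Earlier finite precision results on the vectors concern special choices of $y$. Paige [Pai80] controls an individual Ritz vector when its Ritz value is well separated. Strakoš and Tichý [ST02] recover the energy identity for the conjugate gradient iterate from local orthogonality. Musco, Musco and Sidford [MMS18] treat $y=h(T)e_1$, with an error of $O(k)$ times the best uniform polynomial approximation error of $h$. We know of no earlier procedure that gives (2) for arbitrary $y$, or for the trust region solution, in $O(nk)$ operations.

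In section 3 we combine (2) with a backward error statement for $T$ of the kind introduced by Greenbaum [Gre89]. Augmented and lifted models are developed further in [Pai10] and in the recent preprints [Che26], [Kny26] and [Two27]. We prove the version we need and claim no priority for it. Such a statement describes an exact computation in a larger space, and (2) brings its model value back to $\mathbb R^n$. As an application, a Lanczos method for second order points keeps its exact arithmetic complexity.

The sweep reads the Lanczos vectors in reverse order. Section 4 shows how to regenerate them exactly in that order. Section 5 gives an example in which $Qy$ fails, and one showing that the order $k\epsilon$ cannot be improved.

**Notation**

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $e_j$ for a coordinate vector and $\lambda_{\min}(\cdot)$ for the smallest eigenvalue. The components of $y$ are $y_j$. The Krylov space $\operatorname{span}\{b,Bb,\dots,B^{k-1}b\}$ is $\mathcal K_k(B,b)$. Constants in $O(\cdot)$ are absolute.

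## 2 Transfer of a step

**Definition 2.1** *Let $k\epsilon\le1/100$. An $\epsilon$-Lanczos run of length $k$ consists of unit vectors $q_1,\dots,q_{k+1}$ and numbers $|\alpha_j|\le2$, $0\le\beta_j\le2$, with $\beta_j>0$ for $1\le j<k$, such that for $j=1,\dots,k$*

$$Aq_j=\beta_{j-1}q_{j-1}+\alpha_jq_j+\beta_jq_{j+1}+\phi_j,\qquad\|\phi_j\|\le\epsilon, \tag{3}$$

$$\beta_j|\omega_j|\le\epsilon,\qquad\omega_j\stackrel{\rm def}=q_j^Tq_{j+1}. \tag{4}$$

*Here $\beta_0=\omega_0=0$ and $q_0=0$. The symmetric tridiagonal matrix $T$ has diagonal $\alpha_1,\dots,\alpha_k$ and off-diagonal $\beta_1,\dots,\beta_{k-1}$.* ∎

Nothing is assumed about $q_i^Tq_j$ for $|i-j|>1$. By Paige's analysis [Pai76], the standard recurrence without reorthogonalization yields such a run once its vectors are normalized. For an explicit matrix and machine precision $\epsilon_M$ one may take $\epsilon=O(n^{3/2}\epsilon_M)$. Section 4 verifies the definition directly for another implementation.

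### 2.1 Outline of the algorithm

**Algorithm 2.1 (SWEEP)**
*Given an $\epsilon$-Lanczos run, a vector $0\ne y\in\mathbb R^k$ and one of the modes $-$, $+$, $0$.*

**Step 1** *Set $x^{k+1}=0$.*

**Step 2** *For $j=k,k-1,\dots,1$ compute $a_j=q_j^Tx^{j+1}$,*

$$c_j=\begin{cases}(-1)^{j-1}\sqrt{a_j^2+y_j^2}&\text{in mode }-,\\ \sqrt{a_j^2+y_j^2}&\text{in mode }+,\\ y_j&\text{in mode }0,\end{cases} \tag{5}$$

*and set*

$$x^j=x^{j+1}+(c_j-a_j)q_j+h_j. \tag{6}$$

**Step 3** *In modes $\pm$ return $x_\pm=\|y\|\,x^1/\|x^1\|$. In mode $0$ return $x_0=x^1$.* ∎

For $y=0$ the output is $0$. The vector $h_j$ is the rounding error of one update, and $a_j,c_j$ denote the exact values belonging to the computed $x^{j+1}$. We assume

$$\|h_j\|\le\epsilon\|y\|.$$

Since $c_j$ is a 1-Lipschitz function of $a_j$, this holds in floating point arithmetic after enlarging $\epsilon$ by a constant factor. The final scaling is regarded as exact.

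Mode $0$ is linear. It is the backward Gram–Schmidt sweep of Björck and Paige [BP92], and we need it only in section 3. The new modes are $-$ and $+$. If $Q$ is orthonormal and there is no rounding, then all $a_j$ vanish. In that case $x_-=Qy$ whenever the signs of $y$ alternate, starting with $+$.

### 2.2 Error analysis

**Lemma 2.1** *Let $\|y\|=1$. In modes $\pm$ the vectors $x^j$ and $\tilde x^j=x^j-h_j$ have norm at most $R=1.01$, and*

$$\big|\,\|x^1\|-1\big|\le k\epsilon,\qquad q_1^Tx^1\ge|y_1|-\epsilon. \tag{7}$$

**Proof:** Passing from $x^{j+1}$ to $\tilde x^j$ replaces the component $a_j$ along $q_j$ by $c_j$. Hence

$$\|\tilde x^j\|^2=\|x^{j+1}\|^2+c_j^2-a_j^2=\|x^{j+1}\|^2+y_j^2 .$$

The function $t\mapsto\sqrt{t^2+y_j^2}$ is 1-Lipschitz. By induction, $\|\tilde x^j\|$ and $\|x^j\|$ differ from $\|(y_j,\dots,y_k)\|$ by at most $(k-j+1)\epsilon$. Finally $q_1^T\tilde x^1=c_1\ge|y_1|$. ∎

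The next lemma expresses the curvature by $T$ alone. Put $a=(a_1,\dots,a_k)^T$ and $c=(c_1,\dots,c_k)^T$.

**Lemma 2.2** *Let $\|y\|=1$. In modes $\pm$*

$$\big|(x^1)^TAx^1-(c^TTc-a^TTa)\big|\le31k\epsilon. \tag{8}$$

**Proof:** Put $\delta_j=c_j-a_j$ and $s^j=\tilde x^j+x^{j+1}$. By lemma 2.1, $|\delta_j|\le2R$ and $\|s^j\|\le2R$. Since $\tilde x^j-x^{j+1}=\delta_jq_j$,

$$(\tilde x^j)^TA\tilde x^j-(x^{j+1})^TAx^{j+1}=\delta_j\,(s^j)^TAq_j. \tag{9}$$

Set $a_0=c_{k+1}=0$ and $h_{k+1}=0$. From (6) we obtain

$$\begin{aligned}
q_j^Ts^j&=c_j+a_j,\\
q_{j+1}^Ts^j&=2c_{j+1}+2q_{j+1}^Th_{j+1}+\delta_j\omega_j,\\
q_{j-1}^Ts^j&=2a_{j-1}-2q_{j-1}^Th_j-\delta_j\omega_{j-1}.
\end{aligned}$$

Inserting (3) into (9) therefore gives

$$(x^j)^TAx^j-(x^{j+1})^TAx^{j+1}=\alpha_j(c_j^2-a_j^2)+2\beta_j\delta_jc_{j+1}+2\beta_{j-1}\delta_ja_{j-1}+\eta_j. \tag{10}$$

The remainder $\eta_j$ has four parts:

- The two terms containing $\omega$ contribute at most $8R^2\epsilon$, by (4).
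- The two terms containing $h$ contribute at most $16R\epsilon$.
- The term containing $\phi_j$ contributes at most $4R^2\epsilon$.
- Replacing $\tilde x^j$ by $x^j$ contributes at most $2R\epsilon$.

Thus $|\eta_j|\le31\epsilon$.

Now sum (10) over $j$. The boundary terms vanish because $c_{k+1}=0$ and $\beta_0=0$. For $1\le j<k$ the coefficient of $2\beta_j$ is

$$\delta_jc_{j+1}+\delta_{j+1}a_j=c_jc_{j+1}-a_ja_{j+1}.$$

This proves (8). ∎

**Theorem 2.1** *Let $\|A\|\le1$, let an $\epsilon$-Lanczos run of length $k$ be given, and let $y\in\mathbb R^k$. The outputs of* (SWEEP) *satisfy*

$$\|x_\pm\|=\|y\|,\qquad q_1^Tx_\pm\ge|y_1|-2k\epsilon\|y\|, \tag{11}$$

$$x_-^TAx_-\le y^TTy+34k\epsilon\|y\|^2,\qquad x_+^TAx_+\ge y^TTy-34k\epsilon\|y\|^2. \tag{12}$$

*Moreover, $\operatorname{span}\{x_-,x_+\}$ contains a vector $x$ which satisfies (11) and*

$$|x^TAx-y^TTy|\le34k\epsilon\|y\|^2. \tag{13}$$

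**Proof:** We may assume $\|y\|=1$. Since $c_j^2-a_j^2=y_j^2$, the diagonal of $T$ cancels in

$$c^TTc-a^TTa-y^TTy=2\sum_{j=1}^{k-1}\beta_j\big(c_jc_{j+1}-a_ja_{j+1}-y_jy_{j+1}\big). \tag{14}$$

The Cauchy–Schwarz inequality for the vectors $(a_j,y_j)$ and $(a_{j+1},y_{j+1})$ gives

$$|a_ja_{j+1}+y_jy_{j+1}|\le|c_jc_{j+1}|.$$

In mode $-$ we have $c_jc_{j+1}\le0$, so every term of (14) is nonpositive. In mode $+$ every term is nonnegative.

By (7), normalizing $x^1$ moves it by at most $k\epsilon$. It changes the quadratic form by at most $|\,\|x^1\|^2-1|\le3k\epsilon$. Lemmas 2.1 and 2.2 now give (11) and (12).

If $x_-$ or $x_+$ satisfies (13), take that vector. Otherwise

$$x_-^TAx_-<y^TTy<x_+^TAx_+ .$$

Then $x_+\ne-x_-$, so the segment between them avoids $0$. At some point of the segment the Rayleigh quotient equals $y^TTy$. Let $x$ be this point, normalized and with its sign chosen so that $q_1^Tx\ge0$. If the lower bound in (11) is negative, it holds trivially. If it is nonnegative, it holds on the segment and survives normalization, because the segment lies in the unit ball. ∎

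**Remark 2.1** *The last vector is found from $Ax_-$, $Ax_+$ and one quadratic equation. If $y$ is a combination of eigenvectors of $T$ with eigenvalues in $[\mu_1,\mu_2]$, the Rayleigh quotient of $x$ lies in $[\mu_1-34k\epsilon,\mu_2+34k\epsilon]$. This replaces lemma 2.3 of* [Fel98] *for each of the three directions used there, without orthogonality.* ∎

**Remark 2.2** *The norm identity in lemma 2.1 is contained in* [Pai09]*, and (8) is a quadratic form version of Paige's commutator relation for the upper triangle of $Q^TQ$* [Pai80]*. The new step is the choice (5). It uses a discrete form of the convexity inequality for gradients* [LL01, theorem 7.8]*. Some nonlinearity is necessary: if $Q$ is rank deficient, no linear map from $\mathbb R^k$ into its range preserves all lengths.* ∎

## 3 Minimization problems

Suppose that $\|g+\gamma q_1\|\le\epsilon\gamma$ for some $\gamma\ge0$. The tridiagonal model belonging to (MP) is

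$$m_T(y)=-\gamma y_1+\tfrac12y^TTy+\psi(\|y\|).$$

We analyze both a single step and a complete method for minimizing a function $f$. As in algorithm (UCA) of [Fel98], the method starts the Lanczos algorithm from the gradient and uses a random start only before stopping.

### 3.1 Outline of the algorithm

A *run from* a unit vector $b$ means an $\epsilon$-Lanczos run with $\|q_1-b\|\le\epsilon$. It either has length $k$, or is shorter and has last coefficient $\beta=0$.

**Algorithm 3.1 (SOA)**
*Given $z=z^0$, a radius $\Delta>0$, a tolerance $\tau>0$ and a run length $k$. Let $\psi=0$ on $[0,\Delta]$ and $\psi=\infty$ elsewhere.*

**Step 1** *Put $A=\nabla^2f(z)$, $g=\nabla f(z)$ and $\gamma=\|g\|$. Make a run from $-g/\gamma$, or from any unit vector if $g=0$. Let $y$ minimize $m_T$. If $m_T(y)\le-\tau\Delta^2$, replace $z$ by $z+x_-$ and repeat* **Step 1**.

**Step 2** *Make a run from a uniformly distributed unit vector. Let $(\theta,y)$ be the smallest eigenpair of its tridiagonal matrix, with $\|y\|=\Delta$. If $\theta\le-2\tau$, replace $z$ by $z\pm x_-$, with the sign chosen so that $\pm g^Tx_-\le0$, and go to* **Step 1**.

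**Step 3** *With the run of* **Step 1***, put $y=\gamma(T+3\tau I)^{-1}e_1$ and return $z^*=z+x_0$.* ∎

### 3.2 Convergence analysis

Let $\mathbf A$ be the block diagonal matrix consisting of $k+1$ copies of $A$.

**Lemma 3.1** *For every $\epsilon$-Lanczos run there are orthonormal vectors $w_1,\dots,w_{k+1}\in\mathbb R^{n(k+1)}$, with $w_1=(q_1,0,\dots,0)$, such that $W=(w_1,\dots,w_k)$ satisfies*

$$\mathbf AW=WT+\beta_kw_{k+1}e_k^T+F,\qquad\|F\|\le15k\epsilon. \tag{15}$$

*There is a symmetric $\hat A$ with $\|\hat A-\mathbf A\|\le30k\epsilon$ for which $k$ exact Lanczos steps from $w_1$ produce $W$ and $T$.*

**Proof:** Identify $\mathbb R^{n(k+1)}$ with the polynomials in $\zeta$ of degree at most $k$ with coefficients in $\mathbb R^n$. The inner product of two polynomials is then the mean of their Hermitian inner product over $|\zeta|=1$. On this circle put $t=\zeta-1$ and

$$R_j=I+tq_jq_j^T,\qquad\Pi_j=R_1\cdots R_j,\qquad\Pi_0=I,\qquad w_j=\Pi_{j-1}q_j .$$

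The matrices $R_j$ are unitary, so $\|w_j\|=1$. For $i<j$,

$$w_i(\zeta)^*w_j(\zeta)=\zeta\,q_i^TR_{i+1}\cdots R_{j-1}q_j$$

has mean zero. Hence the $w_j$ are orthonormal.

Define $C_0=D_0=0$ and

$$C_j=\beta_j(q_{j+1}q_j^T-q_jq_{j+1}^T),\qquad D_j=\beta_j(t\,q_{j+1}q_j^T+\bar t\,q_jq_{j+1}^T).$$

Using (3) and $\bar t\zeta=-t$ we find

$$\begin{aligned}
AR_j-R_jA&=t\,(C_j-C_{j-1}+\phi_jq_j^T-q_j\phi_j^T),\\
D_{j-1}R_j&=tC_{j-1}+t^2\beta_{j-1}\omega_{j-1}q_jq_j^T,\\
R_jD_j&=tC_j+t^2\beta_j\omega_jq_jq_j^T .
\end{aligned}$$

The matrices $C_j$ and $C_{j-1}$ cancel in $G_j=(A+D_{j-1})R_j-R_j(A+D_j)$. Since $|t|\le2$ and $\|\phi_jq_j^T-q_j\phi_j^T\|\le\epsilon$, we get $\|G_j\|\le10\epsilon$. Induction gives

$$A\Pi_{j-1}=\Pi_{j-1}(A+D_{j-1})+\sum_{i<j}\Pi_{i-1}G_iR_{i+1}\cdots R_{j-1}.$$

Apply this to $q_j$. With $\Pi_{j-1}q_{j-1}=\zeta w_{j-1}$ and $\Pi_{j-1}q_{j+1}=w_{j+1}-t\omega_jw_j$, the $j$-th column of $F$ becomes

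$$\Pi_{j-1}\big(\phi_j+t(\beta_{j-1}\omega_{j-1}-\beta_j\omega_j)q_j\big)+\sum_{i<j}\Pi_{i-1}G_iR_{i+1}\cdots R_{j-1}q_j .$$

The first term has norm at most $5\epsilon$. For fixed $i$, the polynomials $R_{i+1}\cdots R_{j-1}q_j$ with $j>i$ are orthonormal, by the argument used for the $w_j$. Summing over $j$ first, we obtain for every unit vector $y$

$$\|Fy\|\le5\sqrt k\,\epsilon+10(k-1)\epsilon\le15k\epsilon .$$

The matrix $W^TF=W^T\mathbf AW-T$ is symmetric. Therefore

$$\hat A=\mathbf A-FW^T-WF^T(I-WW^T)$$

is symmetric. It satisfies $\|\hat A-\mathbf A\|\le2\|F\|$ and $\hat AW=WT+\beta_kw_{k+1}e_k^T$. ∎

**Theorem 3.1** *Let $\|A\|\le1$, and let an $\epsilon$-Lanczos run with $\|g+\gamma q_1\|\le\epsilon\gamma$ be given. For every $\psi$ and every $y$,*

$$m(x_-)\le m_T(y)+k\epsilon\,(3\gamma\|y\|+17\|y\|^2). \tag{16}$$

*If $y$ minimizes $m_T$, then $m_T(y)$ is the exact minimum of*

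$$\hat m(\hat x)=-\gamma w_1^T\hat x+\tfrac12\hat x^T\hat A\hat x+\psi(\|\hat x\|)$$

*over $\mathcal K_k(\hat A,w_1)$. Every eigenvalue of $\hat A$ lies within $30k\epsilon$ of an eigenvalue of $A$.*

**Proof:** By (11), the terms containing $\psi$ agree and $g^Tx_-\le-\gamma y_1+3k\epsilon\gamma\|y\|$. Together with (12) this gives (16). By lemma 3.1, $W$ is an orthonormal basis of the Krylov space and $\hat m(Wy)=m_T(y)$. The last statement is Weyl's inequality. ∎

**Remark 3.1** *For a solution $x^*$ of* (MP) *we have $\inf\hat m\le m(x^*)+\epsilon\gamma\|x^*\|+15k\epsilon\|x^*\|^2$. Hence any exact arithmetic bound on the optimality gap for $\hat m$, such as those in* [CD18]*, bounds $m(x_-)-m(x^*)$ up to these terms and those in (16).* ∎

Two more lemmas are needed for (SOA).

**Lemma 3.2** *If $(T+\sigma I)y=\gamma e_1$ with $\sigma\ge0$, then*

$$\|x_0\|\le1.01\|y\|,\qquad\|(A+\sigma I)x_0-\gamma q_1\|\le\beta_k|y_k|+(16+\sigma)k\epsilon\|y\|.$$

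**Proof:** Without rounding, mode $0$ is Horner's scheme for $Wy$ at $\zeta=0$, so it returns the first block of $Wy$. Its linear maps $I-q_jq_j^T$ are contractions, so rounding changes the result by at most $k\epsilon\|y\|$. Both claims now follow by taking the first block of $Wy$ and of

$$(\mathbf A+\sigma I)Wy-\gamma w_1=\beta_ky_kw_{k+1}+Fy. \qquad ∎$$

Let $0<\tau\le1/2$ and $0<\rho\le1$, and suppose that

$$k\ge1+\tau^{-1/2}\ln\frac7{\rho\tau},\qquad k\epsilon\le\frac{\rho\tau}{100}. \tag{17}$$

We have $\operatorname{arcosh}(1+2\tau/3)\ge\sqrt\tau$. For every $\mu\in\mathbb R$ a shifted Chebyshev polynomial $\chi_\mu$ of degree $k-1$ therefore satisfies

$$|\chi_\mu|\le1\ \text{ on }[\mu+\tau,\mu+\tau+3],\qquad|\chi_\mu|\ge\frac7{2\rho\tau}\ \text{ on }(-\infty,\mu]. \tag{18}$$

Note also that $\|T\|\le\|\hat A\|\le1.3$.

**Lemma 3.3** *Assume (17). Let $v$ be a unit eigenvector of $A$ for $\lambda=\lambda_{\min}(A)$. If a run as in section 3.1 has $|v^Tq_1|\ge\rho$, then $\lambda_{\min}(T)\le\lambda+3\tau$.*

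**Proof:** Put $\hat v=(v,0,\dots,0)$, and let $P$ be the spectral projector of $\hat A$ for $(-\infty,\lambda+\tau]$. Since $\|(\hat A-\lambda I)\hat v\|\le30k\epsilon$, we have $\|(I-P)\hat v\|\le\rho/2$. It follows that $\|Pw_1\|\ge\rho/2$.

The vector $\hat x=\chi_{\lambda+\tau}(\hat A)w_1$ lies in the range of $W$. This also holds for a shorter run, because that range is then invariant. By (18),

$$\hat x^T(\hat A-(\lambda+2\tau)I)\hat x\le3,\qquad\|\hat x\|\ge\frac7{4\tau}.$$

Its Rayleigh quotient is thus at most $\lambda+2\tau+\tau^2\le\lambda+3\tau$. ∎

**Theorem 3.2** *Let $f\in C^2(\mathbb R^n)$ satisfy $f\ge f_{\rm low}$ and $\|\nabla^2f\|\le1$, and let $\nabla^2f$ be Lipschitz with constant $M>0$. For $0<\tau\le1/2$ and $0<\xi<1$ put*

$$\Delta=\frac\tau M,\qquad N=\frac{2M^2(f(z^0)-f_{\rm low})}{\tau^3},\qquad\rho=\frac\xi{2(N+1)\sqrt n},$$

*and assume (17). Let the Lanczos runs and sweeps have errors as in section 2. Let the gradients, the solutions of the tridiagonal problems and the updates of $z$ be exact. Then* (SOA) *reaches* **Step 3** *after at most $N$ updates, and*

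$$\|\nabla f(z^*)\|\le5\tau^2/M .$$

*With probability at least $1-\xi$ we also have $\lambda_{\min}(\nabla^2f(z^*))\ge-7\tau$.*

**Proof:** For $\|x\|\le\Delta$ we have $f(z+x)-f(z)\le m(x)+\tau\Delta^2/6$.

In **Step 1**, comparison with $\Delta e_1$ gives $\gamma\Delta\le\Delta^2-m_T(y)$. If the step is taken, (16) yields

$$m(x_-)\le(1-3k\epsilon)m_T(y)+20k\epsilon\Delta^2\le-0.77\tau\Delta^2 .$$

A step taken in **Step 2** has model value at most $-0.83\tau\Delta^2$, by (12). Each update therefore decreases $f$ by at least $\tau\Delta^2/2$, so there are at most $N$ of them.

At **Step 3** the first run satisfies $\min m_T>-\tau\Delta^2$. Testing with a suitably signed eigenvector gives $\lambda_{\min}(T)>-2\tau$. The spectrum of $B=T+3\tau I$ thus lies in $[\tau,\tau+3]$.

The vector $y=\gamma B^{-1}e_1$ has norm at most $\Delta$. Otherwise convexity would give $-\gamma\bar y_1+\frac12\bar y^TB\bar y\le0$ at $\bar y=\Delta y/\|y\|$. This would mean $m_T(\bar y)\le-\frac32\tau\Delta^2$, a contradiction.

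For a run of full length, $y-\chi_0(B)y/\chi_0(0)$ lies in $\mathcal K_{k-1}(T,e_1)$, so its last component is zero. By (18), $\beta_k|y_k|\le4\tau\Delta/7$. For a shorter run the corresponding term is zero. Moreover $\gamma=\|By\|\le3\Delta$. Lemma 3.2 and Taylor's theorem now give

$$\begin{aligned}\|\nabla f(z^*)\|&\le\|g+(A+3\tau I)x_0\|+3\tau\|x_0\|+\tfrac M2\|x_0\|^2\\&\le(0.58+0.18+0.03+3.03+0.52)\,\tau\Delta\le5\tau^2/M .\end{aligned}$$

A uniformly distributed unit vector $b$ satisfies $|v^Tb|<2\rho$ with probability at most $2\rho\sqrt n$. **Step 2** is executed at most $N+1$ times. With probability at least $1-\xi$, lemma 3.3 therefore applies to all its runs. The last one then gives $\lambda_{\min}(A)>-5\tau$. The move by $x_0$ changes this eigenvalue by at most $1.01\tau$. ∎

**Remark 3.2** *With $\tau=\sqrt{M\delta}$ and the smallest admissible $k$, the number of products is of order $\delta^{-7/4}$ times a logarithm. This bound and the outer argument are familiar in exact arithmetic, see* [ROW20]*. The random start goes back to* [KW92]*. Theorem 3.2 shows that the bound survives an arbitrary loss of global orthogonality.* ∎

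## 4 Implementation

If $Q$ is stored, a sweep takes about $4nk$ operations, against $2nk$ for forming $Qy$. If it is not stored, the vectors must be regenerated backwards. Running the ordinary recurrence backwards need not reproduce them, because rounding errors can grow exponentially.

We therefore write a Lanczos step as four shears, each of which can be undone exactly on a fixed grid. This device is known from reversible molecular dynamics [LV93] and the lifting scheme for wavelets [DS98].

### 4.1 A reversible recurrence

Let $\operatorname{prod}$ be a deterministic routine with $\|\operatorname{prod}(u)-Au\|\le\epsilon_0$ for $\|u\|\le2$. It need not be linear, so differences of gradients are allowed.

Vectors are stored on a binary grid of spacing at most $\epsilon_0^2/\sqrt n$, on which addition is exact. A bracket $[\,\cdot\,]$ denotes a deterministic evaluation on this grid with error at most $\epsilon_0^2$ in norm. The numbers $\alpha_j,\beta_j$ are computed with absolute error at most $\epsilon_0^2$.

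**Algorithm 4.1 (RLA)**
*Given a unit vector $b$ and a length $k$. Set $u=[b]$, $p=0$ and $j=1$.*

**Step 1** *Compute*

$$\alpha_j=\frac{u^T(\operatorname{prod}(u)+p)}{u^Tu},\qquad p\leftarrow p+[\operatorname{prod}(u)-\alpha_ju],\qquad\beta_j=\|p\|.$$

*If $\beta_j\le\epsilon_0$, set $\beta_j=0$ and $k=j$. If $j=k$, go to* **Step 3**.

**Step 2** *Perform in this order*

$$u\leftarrow u+[p/\beta_j],\qquad p\leftarrow p-[\beta_ju],\qquad u\leftarrow u+[p/\beta_j].$$

*Increase $j$ by one and go to* **Step 1**.

**Step 3** *Choose $y$ from $T$. Undo the updates in reverse order, using the stored coefficients, and pass the recovered Lanczos vectors to* (SWEEP). ∎

### 4.2 Accuracy and cost

**Theorem 4.1** *There is an absolute constant $C$ with the following property. If $\|A\|\le1$, $\epsilon=C\epsilon_0$ and $k\epsilon\le1/100$, then the normalized vectors of* (RLA) *form a run from $b$ in the sense of section 3.1, and* **Step 3** *recovers them exactly. Apart from the choice of $y$ and the work inside $\operatorname{prod}$, the algorithm with one sweep needs at most $2k-1$ products, $O(nk)$ operations, four vectors and $O(k)$ scalars. With $y$ scaled to unit length, words of $O(\log(n/\epsilon_0))$ bits suffice.*

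**Proof:** Each update adds to one grid vector a deterministic function of the other. Subtracting the same function undoes it exactly, and $k-1$ products suffice to return to the first vector. The stored vectors are $u$, $p$, the product and the vector of the sweep.

Let $u_j,\bar p_j$ be the values on entering **Step 1**, and let $p_j$ be the value on leaving it. Assume inductively that

$$|\,\|u_j\|-1|\le3\epsilon_0,\qquad\beta_{j-1}\le2,\qquad\bar p_j=-\beta_{j-1}u_{j-1}+O(\epsilon_0^2).$$

Up to rounding, $p_j$ is the projection of $\operatorname{prod}(u_j)+\bar p_j$ onto $u_j^\perp$. Hence $|\alpha_j|,\beta_j\le4$ and

$$p_j=Au_j-\alpha_ju_j-\beta_{j-1}u_{j-1}+O(\epsilon_0),\qquad u_j^Tp_j=O(\epsilon_0^2).$$

If $r_1,r_2,r_3$ are the errors of the three brackets in **Step 2**, then

$$\bar p_{j+1}=-\beta_ju_j-\beta_jr_1-r_2,\qquad u_{j+1}=(p_j-r_2)/\beta_j+r_3 .$$

Since $\beta_j>\epsilon_0$, this gives $|\,\|u_{j+1}\|-1|\le3\epsilon_0$. Thus $q_j=u_j/\|u_j\|$ satisfies (3) and (4) with errors $O(\epsilon_0)$, uniformly in $j$. At the last step take $q_{k+1}=p_k/\|p_k\|$, or any unit vector if $\beta_k$ was set to zero.

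It remains to improve the bounds on the coefficients from $4$ to $2$. Multiplying (3) by $q_j^T$ gives $|\alpha_j|\le1+O(\epsilon_0)$. Put

$$d_j=\beta_jq_{j+1}^TAq_j-\beta_j^2,\qquad d_0=0 .$$

Multiplying (3) by $(\beta_jq_{j+1}-\beta_{j-1}q_{j-1})^T$ gives $d_j-d_{j-1}=O(\epsilon_0)$. Therefore $\beta_j^2\le\beta_j+O(k\epsilon_0)$, and $\beta_j\le2$ if $C$ is large enough. This closes the induction.

Finally, using $u_j$ instead of $q_j$ in (6) causes an error $O(\epsilon_0)\|y\|$, which is covered by $h_j$. ∎

## 5 Examples

Both examples are runs in the sense of definition 2.1. They are not outputs of a particular floating point system.

**Example 5.1 (Failure of $Qy$)** Let $n=k$ be large. Let $A=T$ have off-diagonal entries $1/3$ and diagonal $(-2/3,0,\dots,0,-2/3)$, and put $\beta_k=0$. Let $\vartheta=k2^{-k}$ and $\ell_j=\sqrt3(-1/2)^j$, and let $r$ be $\ell$ in reversed order.

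Up to $O(\vartheta)$, the vectors $\ell$ and $r$ are orthonormal eigenvectors of $T$ for $-5/6$. By interlacing, $T$ has at most two eigenvalues below $-2/3$. It also commutes with the reversal of coordinates. Its lowest unit eigenvector is therefore

$$y=(\ell+sr)/\sqrt2+O(\vartheta)$$

for some sign $s$.

Put $Q_0=I-(r+s\ell)r^T$. Then

$$AQ_0-Q_0T=O(\vartheta),\qquad Q_0y=O(\vartheta),\qquad Q_0^TQ_0=I-s(\ell r^T+r\ell^T)+O(\vartheta).$$

The entries of $\ell r^T$ on the three central diagonals are $O(2^{-k})$.

Let $b=k^{-1/2}(1,\dots,1)^T$, and obtain $Q$ by normalizing the columns of $Q_0+k\vartheta\,by^T$. The entries of $Q_0^Tb$ are $O(k^{-1/2})$, so the normalization changes the matrix by $O(\sqrt k\,\vartheta)$. This gives an $\epsilon$-Lanczos run with

$$\epsilon=O(k^22^{-k}),\qquad Qy=k\vartheta\,\big(b+O(k^{-1/2})\big).$$

As $k\to\infty$ the smallest Ritz value tends to $-5/6$, while the Rayleigh quotient of its Ritz vector $Qy$ tends to $+2/3$. No off-diagonal entry of $T$ is small. By theorem 2.1, the Rayleigh quotient of $x_-$ tends to $-5/6$. ∎

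**Example 5.2 (The order $k\epsilon$ is optimal)** Let $k\ge3$ and

$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Let $q_j$ run periodically through $e_1,e_2,-e_1,-e_2$. Put $\alpha_j=0$, $\beta_j=1+j\epsilon$ for odd $j$, and $\beta_j=j\epsilon$ for even $j$. Then $\omega_j=0$, and (3) holds with $\phi_j=-\epsilon q_{j+1}$.

For the largest odd $j<k$, the unit vector $y=(e_j-e_{j+1})/\sqrt2$ satisfies

$$y^TTy\le-1-(k-2)\epsilon .$$

Every unit vector $x$ has $x^TAx\ge-1$. Hence no procedure can replace $34k\epsilon$ in (12) by less than $(k-2)\epsilon$. The same lower bound applies to $\|\hat A-\mathbf A\|$. ∎

## 6 Conclusion

Within the error model of definition 2.1, reorthogonalization is not needed to obtain valid second order steps from the Lanczos algorithm. Every decrease predicted by the computed tridiagonal model is attained in the original space, up to an error of order $k\epsilon$. With the reversible recurrence this takes two passes and four vectors.

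The sweep does not remove the delay of convergence caused by loss of orthogonality. Theorem 3.1 compares with exact Lanczos steps for $\hat A$, whose eigenvalues are clustered around those of $A$, so reorthogonalization may still save products. Directions obtained from different vectors $y$ need not be mutually orthogonal. Theorem 3.2 treats unconstrained problems, while theorems 2.1 and 3.1 apply unchanged to the reduced Hessian of a bound constrained method. We have not made numerical experiments.
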